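# Needle Noise Asymptotically Beats Circular Noise for Remapped Location Privacy on Road Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** ElSalamouny and Gambs proved that, on a disc, circular noise functions achieve every expected loss that additive noise can achieve under (D, ε)-location privacy. We show that this fails, by a factor exponential in ε, when the reported point is remapped before the loss is measured. Our users are spread over a road network: a finite union of smooth arcs that meet at non-zero angles and do not all lie on one line. The network and D are fixed, and ε grows. For the distance loss, the best circular noise function has remapped loss $\Theta(e^{-\varepsilon/3})$. A non-circular *needle noise*, chosen without knowledge of the network, achieves $O(\varepsilon^{2/5}e^{-2\varepsilon/5})$. The exponent 2/5 is optimal for additive noise on a ring road and on straight streets with a crossing. It is also optimal for arbitrary mechanisms in the worst case over the position of a ring road. We determine the corresponding exponents for every loss $d^p$ with $p\ge1$. For a small fixed failure probability, the best accuracy radius is $\Theta(e^{-\varepsilon/2})$ for circular noise and $\Theta(e^{-\varepsilon})$ for general additive noise.

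**Keywords.** Location privacy, Differential privacy, Symmetric mechanisms, Noise functions, Remapping, Road networks, Lower bounds.

## 1 Introduction

A user of a location-based service can protect her position by reporting a randomly perturbed point. Under the (D, ε)-location privacy of ElSalamouny and Gambs [1], two positions at distance at most D must give output probabilities within a factor $e^\varepsilon$ of each other. That paper considers three nested classes: arbitrary mechanisms, *symmetric* mechanisms, which add noise independent of the input, and those whose noise is *circular*, that is, invariant under rotations. Its Theorem 15 shows that the last restriction costs nothing when the domain is a disc, because averaging a noise function over rotations preserves privacy and expected loss.

This theorem measures the loss at the reported point. A service may instead first move that point to a plausible position. For example, a navigation service matches it to a road. Such a *remapping* preserves privacy [1, Proposition 5]. Navigation and traffic monitoring are also the services for which [1] recommends large values of ε.

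We ask whether circular noise is still sufficient after remapping. The averaging argument no longer applies, since the best remapped loss is a concave function of the noise. We show that the conclusion fails too, even when the domain, the loss and the prior are all invariant under rotations.

The reason is geometric. For large ε, a good noise function puts most of its mass on a small set, which we call its core. Privacy forces the noise to miss the core with probability about $e^{-\varepsilon}$ divided by the area of the core. A disc can gain area only by losing accuracy. A long thin rectangle, or *needle*, can have a large area and still cut a road in a short piece. Its length is limited by the bends and junctions of the network.

The table summarizes our results for the loss $d^p$. An entry κ means that the optimal remapped loss is $\Theta(e^{-\kappa\varepsilon})$. The one exception is the ring road with $p=1$, where our bounds differ by a factor $\varepsilon^{2/5}$.

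| Mechanisms | Network | $p=1$ | $p=2$ | any $p\ge1$ |
|---|---|---|---|---|
| circular | any not contained in a line | 1/3 | 1/2 | $\frac{p}{p+2}$ |
| symmetric | ring road | 2/5 | 1/2 | $\max\{\frac{p+1}{p+4},\frac p{p+2}\}$ |
| symmetric | straight streets with a crossing | 2/5 | 6/11 | $\frac{p(p+1)}{p^2+3p+1}$ |
| arbitrary | any, known in advance | 1/2 | 2/3 | $\frac p{p+1}$ |

Networks and priors are as in Definition 1. The implied constants depend on the prior, on D and on p. We have not optimized them, and we claim no gain at any particular numerical value of ε.

The contributions and the outline of the paper are as follows.

- After discussing related work (Section 2), we define road priors and the remapped loss (Section 3).
- We construct a needle noise function that does not depend on the network, and bound its loss on every road prior (Section 4).
- We prove that, on every network not contained in a line, no circular noise function improves on the rate of the stepping function of [1], whatever remapping is used (Section 5).
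- We prove two integral-geometric inequalities, which give the lower bounds for symmetric mechanisms and for all mechanisms chosen without the map (Section 6).
- We compare with mechanisms that know the map and treat the binary loss (Section 7), before concluding in Section 8.

## 2 Related Work

Without remapping, optimal additive noise is well understood. Geng and Viswanath proved that staircase noise is optimal on the line [4], and found the rate $e^{-\varepsilon/3}$ for the $\ell_1$ norm in the plane [5]. Kulesza, Suresh and Wang [6] proved the optimality of staircase noise for every norm and dimension. In the Euclidean plane, their noise is the stepping function of [1]. For geo-indistinguishability [3], ElSalamouny and Gambs [2] identified the planar Laplace function as the optimal noise. These results all measure the loss at the reported point.

Ghosh, Roughgarden and Sundararajan [7] showed that, for a counting query, one mechanism is optimal for all priors after remapping. Fernandes, McIver and Morgan [9] gave a continuous analogue on an interval. Brenner and Nissim [8] showed that exact universal optimality fails for more general queries. Bayesian remapping was applied to locations by Chatzikokolakis, ElSalamouny and Palamidessi [10], and Oya, Troncoso and Pérez-González [11] related it to the adversary's expected error of Shokri et al. [12]. Other work builds the prior or the road graph into the mechanism [13, 14]. To our knowledge, the optimal rates of remapped circular or additive noise on road networks have not been determined before.

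Several of our tools are classical. Lemma 4 is the staircase construction with a different central set, and Lemma 9 is a two-point argument in the style of Le Cam. The change of variables in Lemma 13 is of Blaschke–Petkantschin type [15]. Rectangles of size $\lambda\times\lambda^2$ are familiar from Knapp's example in harmonic analysis [16].

## 3 A Framework for Remapped Utility

### 3.1 Mechanisms

We write $e(\theta)=(\cos\theta,\sin\theta)$, and $|E|$ for the area of a set $E$. The domain $\mathcal X$ is a closed disc, which we scale to have diameter 1 and centre at the origin. We assume $\varepsilon\ge1$ and $0<D\le1$. Larger values of D impose the same constraints as $D=1$.

A mechanism $\mathcal K$ assigns to each input $x$ a probability density $\mathcal F_x$ on the plane, with $\mathcal F_x(y)$ Borel in $(x,y)$. It satisfies (D, ε)-location privacy if
$$P(\mathcal K(x)\in S)\le e^\varepsilon P(\mathcal K(x')\in S)$$
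for all Borel sets $S$ and all inputs with $|x-x'|\le D$. We then call it *private*.

The mechanism is *symmetric* if $\mathcal F_x(y)=\mathcal F(y-x)$ for a noise function $\mathcal F$. It is *circular* if, moreover, $\mathcal F(z)$ depends only on $|z|$. Every vector of length at most D is a difference of two points of $\mathcal X$. Hence a private symmetric mechanism is private on the whole plane.

In [1], densities must also be bounded and, in each bounded region, continuous outside finitely many analytic curves. All our mechanisms meet this requirement, and our lower bounds do not use it.

### 3.2 Road Priors

**Definition 1 (Road prior).** A *road network* $\Gamma\subset\mathcal X$ is a finite union of simple compact unit-speed $C^2$ arcs of positive length. Two arcs may meet only at common endpoints, and must leave such a point in different directions. A *road prior* is a probability measure μ on Γ whose density with respect to length lies between two positive constants.

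Corners, crossings and closed curves are allowed, after subdivision into arcs. Tangential merges are excluded. A *ring road* is a circle with its uniform prior.

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ depending only on μ, D and p. We write $A\asymp B$ if also $B\lesssim A$.

**Lemma 2 (Local geometry).** *Let μ be a road prior.*

1. *Every disc of radius $t$ has μ-measure $\lesssim t$.*
2. *For $0<\lambda\le1$ there is a set $G_\lambda\subset\Gamma$ with $\mu(\Gamma\setminus G_\lambda)\lesssim\lambda$ and the following property. If $x\in G_\lambda$, $x'\in\Gamma$ and $0<|x-x'|\le2\lambda$, then $x'$ lies on the same arc as $x$, and the chord $xx'$ makes an angle $\lesssim\lambda$ with the tangent line at $x$.*

*Proof.* On one arc, the ratio of chord length to arc length extends to a continuous positive function of the two points. It is therefore bounded below, which gives the first claim.

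Let $V$ be the set of endpoints. There is $b>0$ such that $|x-x'|\ge b\operatorname{dist}(x,V)$ whenever $x$ and $x'$ lie on different arcs. When both points are near a common endpoint $v$, this holds because the angle between $x-v$ and $x'-v$ is bounded below. For the other pairs, $|x-x'|$ is bounded below by compactness.

Take $G_\lambda=\{x\in\Gamma:\operatorname{dist}(x,V)>2\lambda/b\}$. The first claim bounds the measure of its complement. For $x,x'$ as in the statement, both points lie on one arc, at arc distance $\lesssim\lambda$. The curvature is bounded, so the tangent turns by $\lesssim\lambda$ between them. ∎

### 3.3 Utility Model

**Definition 3 (Remapped loss).** A *remapping* is a Borel map $M$ from the plane to itself. Its *error* is $T=|M(\mathcal K(x))-x|$, where $x$ is drawn from μ. For $p\ge1$, the *remapped loss* is
$$\Psi_p(\mathcal K,\mu)=\inf_M\mathbb E\,T^p .$$
Its infima over private circular, symmetric and arbitrary mechanisms are denoted by $\Psi_p^{\rm circ}(\mu)$, $\Psi_p^{\rm sym}(\mu)$ and $\Psi_p^{\rm all}(\mu)$.

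Randomized remappings cannot do better, since we may condition on their randomness. Our upper bounds use remappings that depend on the prior only through Γ and take values in Γ. Our lower bounds allow all remappings. The results therefore also describe the expected error of a Bayesian adversary who guesses a point of Γ, as in [1, Section 7.1].

## 4 Needle Noise Functions

### 4.1 Stepping Functions with a Core

For a compact set $S$ of positive area, called the *core*, let $\mathcal F^S$ be the density proportional to
$$\exp\big(-\varepsilon\lceil\operatorname{dist}(z,S)/D\rceil\big).$$
If $S$ is a disc of radius $s<D$ centred at the origin, this is the stepping function of [1, Example 14].

We also define a remapping $M_S$. It sends $y$ to the lexicographically smallest point of $\Gamma\cap(y-S)$, or to a fixed point of Γ if that set is empty. Its error is always at most 1.

**Lemma 4 (Privacy and concentration).** *The noise function $\mathcal F^S$ is private. If $Z$ has this density, then*
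$$P(Z\notin S)\le\frac1{|S|}\sum_{k\ge1}e^{-k\varepsilon}\,\big|\{z:\operatorname{dist}(z,S)\le kD\}\big| .\tag{1}$$
*In particular, $P(Z\notin S)\lesssim e^{-\varepsilon}/|S|$ if $S\subset\{|z|\le1\}$.*

*Proof.* A shift of length at most D changes $\lceil\operatorname{dist}(z,S)/D\rceil$ by at most 1, which gives privacy. The normalizing constant is at least $|S|$, which gives (1). In the last case, the $k$-th area is at most $\pi(1+k)^2$, and $\varepsilon\ge1$. ∎

### 4.2 A Noise Function for All Networks

**Definition 5 (Needle noise).** Let $0<w\le\lambda\le1$ and $n=\lceil1/\lambda\rceil$. For $0\le j<n$, let $S_j$ be the $\lambda\times w$ rectangle centred at the origin whose side of length λ has direction $j\pi/n$. Let $t_j=(4j,0)$. The *needle noise function* is
$$\mathcal F^{\lambda,w}(z)=\frac1n\sum_{j=0}^{n-1}\mathcal F^{S_j}(z-t_j).$$

This function is private, being a mixture of translates of private noise functions. To sample it, draw $J$ uniformly, draw $Z$ from $\mathcal F^{S_J}$, and return $t_J+Z$. The translation only serves to carry the index $J$ inside a point of the plane, so the output is not meant to be used without remapping. A device could equally report $x+Z$ and $J$.

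**Lemma 6 (Error of needle noise).** *Let μ be a road prior. Use $\mathcal F^{\lambda,w}$ with the remapping $M_S$, where $S=\bigcup_j(t_j+S_j)$, and let $H$ be the event $Z\in S_J$. Then $T\le2\lambda$ on $H$, and for every $t>0$,*
$$P(H^c)\lesssim\frac{e^{-\varepsilon}}{\lambda w},\qquad P(H,\ T>t)\lesssim\lambda+\frac wt .$$

*Proof.* The bound on $P(H^c)$ follows from Lemma 4. On $H$, the remapped point $x'$ satisfies $x'+t_j+z'=x+t_J+Z$ for some $j$ and some $z'\in S_j$. Thus $|t_j-t_J|\le3$, which forces $j=J$. It follows that $x'-x=Z-z'$ has length at most $2\lambda$, and that its component across the needle is at most $w$.

For the last bound we may assume $t\ge w$. Suppose that $H$ holds, $T>t$ and $x\in G_\lambda$. The chord $xx'$ makes an angle at most $\arcsin(w/t)$ with the needle, and an angle $\lesssim\lambda$ with the tangent at $x$. So the direction $J\pi/n$ lies, modulo π, in an interval of length $\lesssim\lambda+w/t$ determined by $x$. Since $J$ is independent of $x$ and $1/n\le\lambda$, this has probability $\lesssim\lambda+w/t$. Finally, $P(x\notin G_\lambda)\lesssim\lambda$. ∎

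**Theorem 7 (Utility of needle noise).** *For every $p\ge1$ there is a private noise function, depending only on D, ε and p, whose mechanism satisfies, for every road prior μ,*
$$\Psi_p(\mathcal K,\mu)\lesssim\begin{cases}\varepsilon^{2/5}e^{-2\varepsilon/5}&\text{if }p=1,\\ e^{-\varepsilon(p+1)/(p+4)}&\text{if }p>1.\end{cases}$$

*Proof.* Integrating the tail bound of Lemma 6 gives
$$\mathbb E\,T^p\lesssim\frac{e^{-\varepsilon}}{\lambda w}+\lambda^{p+1}+w^p+w\int_w^{2\lambda}t^{p-2}\,dt .$$
For $p>1$, take $\lambda=e^{-\varepsilon/(p+4)}$ and $w=\lambda^2$. Every term is then $\lesssim\lambda^{p+1}$. For $p=1$, take $\lambda=(\varepsilon e^{-\varepsilon})^{1/5}$ and $w=\lambda^2/\varepsilon$. The integral equals $\log(2\varepsilon/\lambda)\lesssim\varepsilon$, so every term is $\lesssim\lambda^2$. ∎

When the streets are straight and their directions are known, a single needle at the origin does better.

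**Proposition 8 (Straight streets).** *Let μ be a road prior whose arcs are all segments, and let $\kappa=p(p+1)/(p^2+3p+1)$. Then $\Psi_p^{\rm sym}(\mu)\lesssim e^{-\kappa\varepsilon}$.*

*Proof.* Fix a direction parallel to none of the segments. Let $S$ be the $\lambda\times w$ rectangle centred at the origin with that direction, and use $\mathcal F^S$ and $M_S$. If the noise lies in $S$, then $T\le2\lambda$. If also $x\in G_\lambda$, the remapped point lies on the segment of $x$, so $T\lesssim w$. Hence
$$\mathbb E\,T^p\lesssim\frac{e^{-\varepsilon}}{\lambda w}+\lambda^{p+1}+w^p .$$
The choice $w^p=\lambda^{p+1}=e^{-\kappa\varepsilon}$ makes the three terms equal. ∎

## 5 Circular Noise Functions

A circular noise function can also have a long thin core, for instance an annulus. We show that this does not help. Even if the exact length of the noise vector is revealed, the circle of possible positions meets the network twice with probability bounded below.

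**Lemma 9 (Ambiguity of circular noise).** *Let μ be a road prior whose network is not contained in a line. There is $b>0$, depending only on μ, such that for every $r>0$ and every remapping $M$,*
$$P\big(|M(x+r\,e(\varphi))-x|\ge b\min(r,1)\big)\ge b,$$
*where $x$ is drawn from μ and φ is an independent uniform angle.*

*Proof.* Let $x_1=\gamma_1(s_1)$ and $x_2=\gamma_2(s_2)$ move at unit speed along two subarcs, which may coincide. Write $x_2-x_1=d\,e(\psi)$, and suppose that $0<d\le r$. Put
$$\beta=\arcsin\frac d{2r}\in\Big(0,\frac\pi6\Big],\qquad \varphi_1=\psi+\frac\pi2-\beta,\qquad\varphi_2=\psi+\frac\pi2+\beta .$$
Then $x_1+r\,e(\varphi_1)=x_2+r\,e(\varphi_2)$, so the two positions produce the same output.

Write the tangents as $\gamma_i'=e(\psi+\alpha_i)$. The derivatives of ψ in $s_1$ and $s_2$ are $-\sin\alpha_1/d$ and $\sin\alpha_2/d$. Those of $d$ are $-\cos\alpha_1$ and $\cos\alpha_2$. Since $\partial\beta/\partial d=\tan\beta/d$, we obtain
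$$\frac{\partial\varphi_1}{\partial s_2}=\frac{\sin(\alpha_2-\beta)}{d\cos\beta},\qquad \frac{\partial\varphi_2}{\partial s_1}=-\frac{\sin(\alpha_1+\beta)}{d\cos\beta}.\tag{2}$$

Let $R$ be a convex set of pairs $(s_1,s_2)$ on which three conditions hold:

- $d_0\le d\le r$, for some $d_0>0$;
- ψ varies by at most $\pi/2$;
- both derivatives in (2) have absolute value at least $\Lambda>0$.

Then each map $(s_1,s_2)\mapsto(s_i,\varphi_i\bmod2\pi)$ is injective on $R$ and multiplies areas by at least Λ. For each pair, $M$ sends the common output to a point at distance at least $d_0/2$ from $x_1$ or from $x_2$. One of these alternatives holds on at least half of $R$. If $b_0$ is a lower bound for the density of μ, it follows that
$$P\big(|M(x+r\,e(\varphi))-x|\ge d_0/2\big)\ge \frac{b_0\Lambda|R|}{4\pi}.\tag{3}$$
It remains to choose $R$.

*Large $r$.* Some chord joins interior points of arcs and is transversal to Γ at both ends. Indeed, if an arc has non-zero curvature somewhere, a short chord there will do. Otherwise Γ contains two segments on different lines, and we take a point of each that is not on the line of the other.

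Let $R$ be a small rectangle around this pair, on which $d\ge d_0$ and $|\sin\alpha_i|\ge2\Lambda$ for constants $d_0,\Lambda>0$. Put $r_1=1/\Lambda$. For $r\ge r_1$ we have $d\le1\le r$ and $\beta\le1/r\le\Lambda$. Both derivatives in (2) therefore have absolute value at least Λ, and (3) gives the claim.

*Small $r$.* Let $r<r_1$. Fix a subarc, of length $l$, on which the curvature does not change sign and the tangent turns by at most $\pi/6$. Orient it so that it turns clockwise or is straight, and use it for both $\gamma_1$ and $\gamma_2$. With $\eta=\min\{1/2,\ l/(4r_1)\}$, take
$$R=\{0\le s_1\le l/2,\ \ \eta r\le s_2-s_1\le2\eta r\}.$$
On $R$ we have $\eta r/2\le d\le r$ and $-\pi/6\le\alpha_2\le0\le\alpha_1\le\pi/6$. Both derivatives in (2) thus have absolute value at least $\sin\beta/d=1/(2r)$. Since $|R|=\eta rl/2$, inequality (3) gives an error of at least $\eta r/4$ with probability at least $b_0\eta l/(16\pi)$. ∎

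**Theorem 10 (Optimal rate of circular noise).** *If $p\ge1$ and μ is a road prior whose network is not contained in a line, then*
$$\Psi_p^{\rm circ}(\mu)\asymp e^{-\varepsilon p/(p+2)} .$$

*Proof.* For the upper bound, let $S$ be the centred disc of radius $s=\frac D4e^{-\varepsilon/(p+2)}$, and use $\mathcal F^S$ and $M_S$. Lemma 4 gives $\mathbb E\,T^p\lesssim s^p+e^{-\varepsilon}/s^2$, which has the stated order.

For the lower bound, let $Z$ have a private circular density $\mathcal F$, and take any remapping. The direction of $Z$ is uniform and independent of $|Z|$. Conditioning on $|Z|$ and applying Lemma 9 gives
$$P(T\ge bs)\ge b\,P(|Z|\ge s)\qquad(0<s\le1).\tag{4}$$
By privacy and Fubini's theorem, $\mathcal F(z)\le e^\varepsilon\mathcal F(z')$ for almost all pairs with $|z|,|z'|\le D/2$. Averaging over $|z|<s$ and $D/4\le|z'|\le D/2$ gives
$$P(|Z|<s)\le6\,(s/D)^2e^\varepsilon\,P(|Z|\ge D/4)\qquad(0<s\le D/4).\tag{5}$$

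Take $s=\frac D4e^{-\varepsilon/(p+2)}$ again. If $P(|Z|\ge s)\ge1/2$, then (4) gives $\mathbb E\,T^p\gtrsim s^p$. Otherwise (5) gives $P(|Z|\ge D/4)\gtrsim e^{-\varepsilon p/(p+2)}$, and we apply (4) at $D/4$. ∎

Together with Theorem 7, this shows that Theorem 15 of [1] does not extend to the remapped loss, even up to a constant. For $1\le p<2$ the gap is exponential on every such network. For the distance loss,
$$\Psi_1^{\rm circ}(\mu)\big/\Psi_1^{\rm sym}(\mu)\gtrsim\varepsilon^{-2/5}e^{\varepsilon/15}.$$
This includes a ring road concentric with $\mathcal X$, for which the entire problem is invariant under rotations. On straight streets that are not all collinear, Proposition 8 gives an exponential gap for every $p\ge1$.

The hypothesis on the network cannot be dropped.

**Example 11 (A single straight road).** Let Γ lie on a line. For $0<w\le1$, use $\mathcal F^S$ and $M_S$ with the annulus $S=\{1/w\le|z|\le1/w+w\}$. This noise is circular. We have $|S|\ge2\pi$, and the $k$-th area in (1) is $O(k^2/w)$. Hence $P(Z\notin S)\lesssim e^{-\varepsilon}/w$.

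Suppose that $Z\in S$, and let $v$ be the vector from $x$ to the remapped point. Then $\big||Z-v|^2-|Z|^2\big|\le3$ and $|v|\le1$. Consequently $|v|\,|\cos\varphi|\le2w$, where φ is the angle between $Z$ and the road. This angle is uniform, so
$$\mathbb E\,T\lesssim w\log(2/w)+e^{-\varepsilon}/w .$$
With $w=\varepsilon^{-1/2}e^{-\varepsilon/2}$, we get $\Psi_1^{\rm circ}(\mu)\lesssim\sqrt\varepsilon\,e^{-\varepsilon/2}$.

## 6 Lower Bounds for Symmetric and Map-Independent Mechanisms

### 6.1 Reduction to Sets

For a finite measure σ and a bounded Borel set $E$, define the *spread*
$$W(E,\sigma)=\inf_g\int_E|x-g|^p\,d\sigma(x),$$
where $g$ ranges over the plane. Integrating $|x-x'|^p\le2^{p-1}(|x-g|^p+|x'-g|^p)$ gives
$$\iint_{E\times E}|x-x'|^p\,d\sigma\,d\sigma\le2^p\,\sigma(E)\,W(E,\sigma).\tag{6}$$
If every disc of radius $t$ has σ-measure $\lesssim t$, then at least half of the mass of $E$ lies at distance $\gtrsim\sigma(E)$ from any given point. In that case
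$$W(E,\sigma)\gtrsim\sigma(E)^{1+p}.\tag{7}$$

**Lemma 12 (Level sets of the likelihood).** *Let $\mathcal K$ be private on a domain containing a Borel set $Q$ of diameter at most D. Put $E_{y,t}=\{x\in Q:\mathcal F_x(y)>t\}$. For every prior μ on the domain, every probability measure ν on $Q$ and every $\gamma>0$,*
$$\Psi_p(\mathcal K,\mu)\ge\int\!\!\int_0^\infty W(E_{y,t},\mu)\,dt\,dy,\tag{8}$$
$$\int\!\!\int_0^\infty\nu(E_{y,t})^{1+\gamma}\,dt\,dy\ge e^{-\varepsilon\gamma/(1+\gamma)} .\tag{9}$$

*Proof.* The loss of a remapping $M$ is at least $\int\!\int_Q\mathcal F_x(y)|x-M(y)|^p\,d\mu(x)\,dy$. Writing $\mathcal F_x(y)=\int_0^\infty\mathbf 1_{E_{y,t}}(x)\,dt$ gives (8).

By privacy and Fubini's theorem, for almost every $y$ the function $f(x)=\mathcal F_x(y)$ satisfies $f(x)\le e^\varepsilon f(x')$ for $\nu\otimes\nu$-almost all pairs. Its essential supremum $h$ is thus finite, and $f\ge e^{-\varepsilon}h$ holds ν-almost everywhere. Let $I=\int f\,d\nu$, and let $G$ be the inner integral in (9). If $h>0$, then
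$$G\ge h^{-\gamma}I^{1+\gamma}\qquad\text{and}\qquad G\ge e^{-\varepsilon}h .$$
The first bound is Jensen's inequality on $[0,h]$. The second holds because $\nu(E_{y,t})=1$ for $t<e^{-\varepsilon}h$. Multiplying the first by the γ-th power of the second gives $G\ge e^{-\varepsilon\gamma/(1+\gamma)}I$, which is also true when $h=0$. Since $\int I\,dy=1$, this proves (9). ∎

It now suffices to show that every set of a given area has a large spread along a typical translate of the road.

### 6.2 Ring Roads

Two nearby points lie on exactly two unit circles. A set can follow one of these circles for a long way. The main step below shows that a set of area $a$ cannot typically follow both for a length much greater than $a^{1/3}$.

**Lemma 13 (Spread along circles).** *Let $\sigma_c$ be length on the unit circle with centre $c$. Let $p\ge1$ and $\gamma=\max\{(p+1)/3,\ p/2\}$. Every Borel set $E$ of diameter at most 1 satisfies*
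$$\int W(E,\sigma_c)\,dc\gtrsim|E|^{1+\gamma},$$
*with a constant depending only on p.*

*Proof.* Let $a=|E|>0$ and $m(c)=\sigma_c(E)$. For $x$ on the circle with centre $c$, put
$$A(x,c)=\int_E|z-x|\,d\sigma_c(z).$$
A chord is at least $2/\pi$ times as long as its shorter arc, and the integral of the arc distance from $x$ over a set of length $m$ is at least $m^2/4$. Together with the triangle inequality, this gives, for $x,x'$ on the circle,
$$A(x,c)\ge\frac{m(c)^2}{2\pi},\qquad A(x,c)+A(x',c)\ge|x-x'|\,m(c).\tag{10}$$

*A change of variables.* Fix $x\in E$, and consider the map
$$(\theta,\theta')\mapsto x'=x-e(\theta)+e(\theta').$$
Write $r=|x-x'|$. The map covers the region $0<r<2$ twice, with Jacobian $j(r)=|\sin(\theta-\theta')|=r\sqrt{1-r^2/4}$. For $r\le1$ we have $r/2\le j(r)\le r$. The two unit circles through $x$ and $x'$ have centres
$$\{c_1,c_2\}=\{x-e(\theta),\ x+e(\theta')\}.$$
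Hence, for every non-negative Borel function Φ,
$$\iint\mathbf 1_E(x')\,\Phi(x',x-e(\theta))\,d\theta\,d\theta'=\int_E\frac{\Phi(x',c_1)+\Phi(x',c_2)}{j(r)}\,dx'.\tag{11}$$
Put $u=u(x,x')=\min\{m(c_1),m(c_2)\}$. Taking Φ to be the indicator of $m(c)=0$ shows that $u>0$ for almost every $x'\in E$.

*Moment bounds.* Let $\tau(\theta)=A(x,x-e(\theta))$. Taking $\Phi=r$ in (11) gives $\int\tau\,d\theta\le4a$. Taking $\Phi=m(c)$ and using (10) gives
$$\int_E\frac ur\,dx'\le\frac12\int m(x-e(\theta))^2\,d\theta\le\pi\int\tau\,d\theta\le4\pi a.\tag{12}$$
Next take $\Phi=A(x,c_1)A(x,c_2)$, which equals $\tau(\theta)\tau(\theta'+\pi)$. This gives
$$\int_E\frac{A(x,c_1)A(x,c_2)}r\,dx'\le\frac12\Big(\int\tau\,d\theta\Big)^2\le8a^2.\tag{13}$$
Applying the first inequality of (10) at $c_2$, and then the second at $c_1$, we get
$$A(x,c_1)A(x,c_2)+A(x',c_1)A(x',c_2)\ge\frac{u^2}{2\pi}\cdot ru .\tag{14}$$

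Now let $x,x'$ be independent uniform points of $E$. Divide (14) by $r$, and bound each term on the left by (13). Together with (12), this gives the first two of the bounds
$$\mathbb E\,u^3\le32\pi a,\qquad\mathbb E\,\frac ur\le4\pi,\qquad\mathbb E\,\frac1r\le2\sqrt{\pi/a}.\tag{15}$$
The third holds because, among sets of area $a$, the integral of $1/r$ is largest on the disc centred at $x$.

*The spread.* Apply (6) on each circle with $m(c)>0$, substitute $c=x-e(\theta)$, and use (11). We obtain
$$2^p\int W(E,\sigma_c)\,dc\ge\iint_{E\times E}\frac{r^p}{j(r)}\Big(\frac1{m(c_1)}+\frac1{m(c_2)}\Big)dx\,dx'\ge a^2\,\mathbb E\,\frac{r^{p-1}}u .$$
The function $(s,t)\mapsto s^{-\alpha}t^{-\beta}$ is convex on $(0,\infty)^2$ for $\alpha,\beta\ge0$. Write
$$\frac{r^{p-1}}u=\begin{cases}(u/r)^{-(p-1)}\,(u^3)^{-(2-p)/3}&\text{if }1\le p\le2,\\ (u/r)^{-1}\,(1/r)^{-(p-2)}&\text{if }p\ge2.\end{cases}$$
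By Jensen's inequality and (15), the expectation is $\gtrsim a^{(p-2)/3}$ in the first case and $\gtrsim a^{(p-2)/2}$ in the second. In both cases, multiplying by $a^2$ gives $a^{1+\gamma}$. ∎

**Theorem 14 (Lower bound on ring roads).** *Let $p\ge1$ and $\kappa=\max\{\frac{p+1}{p+4},\frac p{p+2}\}$.*

1. *Let $0<\rho\le1/6$. For every private mechanism $\mathcal K$, symmetric or not, there is a ring road μ of radius ρ in $\mathcal X$ with $\Psi_p(\mathcal K,\mu)\gtrsim e^{-\kappa\varepsilon}$. The constant depends only on ρ, D and p.*
2. *Every ring road μ in $\mathcal X$ satisfies $\Psi_p^{\rm sym}(\mu)\gtrsim e^{-\kappa\varepsilon}$.*

*Proof.* Let $Q$ be the centred disc of diameter $\min(D,\rho)$, and let $\mu_c$ be the ring road with centre $c$ and radius ρ. The circles with $|c|\le2\rho$ lie in $\mathcal X$, and include all those that meet $Q$. Use (8), then Lemma 13 scaled by ρ, and then (9) with ν uniform on $Q$. This gives
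$$\sup_{|c|\le2\rho}\Psi_p(\mathcal K,\mu_c)\gtrsim\iiint W(E_{y,t},\mu_c)\,dc\,dt\,dy\gtrsim\iint|E_{y,t}|^{1+\gamma}\,dt\,dy\gtrsim e^{-\varepsilon\gamma/(1+\gamma)} .$$
Since $\gamma/(1+\gamma)=\kappa$, the first claim follows.

A private symmetric mechanism is private on the whole plane, so the same argument applies to it for every ρ. Its loss $\Psi_p(\mathcal K,\mu_c)$ does not depend on $c$, because the remapping can be translated with the road. This proves the second claim. ∎

Thus, for $1<p\le2$, needle noise is optimal up to a constant among all mechanisms chosen without knowing the position of the ring road. For $p=1$ it is optimal up to a factor $O(\varepsilon^{2/5})$. For $p\ge2$ the stepping function already attains the optimal order.

### 6.3 Crossings

**Lemma 15 (Spread along a crossing).** *For $c\in[0,1]^2$, let $\sigma_c$ be length on the horizontal and vertical lines through $c$, restricted to $[0,1]^2$. Let $p\ge1$ and $\gamma=p(p+1)/(2p+1)$. Every Borel set $E\subset[0,1]^2$ satisfies*
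$$\int_{[0,1]^2}W(E,\sigma_c)\,dc\gtrsim|E|^{1+\gamma}.$$

*Proof.* Let $a=|E|>0$ and $w=a^{(p+1)/(2p+1)}$. Call a horizontal or vertical slice of $E$ *long* if its length exceeds $w$. If the long horizontal slices, or the long vertical ones, carry area at least $a/3$, then (7) bounds the integral below by a constant times $aw^p=a^{1+\gamma}$.

Otherwise, remove all long slices. This leaves a set $E'\subset E$ with $|E'|\ge a/3$, whose slices all have length at most $w$. In particular, $\sigma_c(E')\le2w$. Apply (6) to $E'$, keep only the pairs with $x$ on the horizontal line and $x'$ on the vertical line, and integrate over $c$. This gives
$$2^{p+1}w\int W(E,\sigma_c)\,dc\ge\iint_{E'\times E'}|x-x'|^p\,dx\,dx' .$$
A disc of radius $t=|E'|/(4w)$ meets $E'$ in area at most $2tw=|E'|/2$. The right side is therefore at least $|E'|^2t^p/2$. Hence $\int W(E,\sigma_c)\,dc\gtrsim a^{p+2}/w^{p+1}=a^{1+\gamma}$. ∎

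**Theorem 16 (Optimal rate on straight streets).** *Let $p\ge1$, and let μ be a road prior whose arcs are all segments. Suppose that Γ contains two non-parallel segments that cross at a point interior to both. Then*
$$\Psi_p^{\rm sym}(\mu)\asymp e^{-\varepsilon p(p+1)/(p^2+3p+1)} .$$

*Proof.* The upper bound is Proposition 8. For the lower bound, extend a private symmetric mechanism $\mathcal K$ to the plane. Let $Q$ be a parallelogram with sides parallel to the two crossing segments. Choose its diameter smaller than D and than each of the four arms of the crossing.

For $c\in Q$, let $\mu_c$ be the translate of μ whose crossing is at $c$. On $Q$, it dominates a constant multiple of length on the two lines through $c$. An affine map from $Q$ to the unit square changes distances and areas by bounded factors. Lemma 15 therefore gives $\int_QW(E,\mu_c)\,dc\gtrsim|E|^{1+\gamma}$ for every Borel set $E\subset Q$.

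Since $\Psi_p(\mathcal K,\mu_c)=\Psi_p(\mathcal K,\mu)$, integrating (8) over $c$ and applying (9) gives $\Psi_p(\mathcal K,\mu)\gtrsim e^{-\varepsilon\gamma/(1+\gamma)}$. This is the stated rate. ∎

## 7 Comparison with Other Mechanisms and Metrics

### 7.1 Mechanisms That Know the Map

A non-symmetric mechanism can use the map before it randomizes. It then attains the familiar one-dimensional rate (compare [4]). We include the short proof for completeness.

**Proposition 17 (Arbitrary mechanisms).** *For every $p\ge1$ and every road prior μ, we have $\Psi_p^{\rm all}(\mu)\asymp e^{-\varepsilon p/(p+1)}$.*

*Proof.* Choose $n=\lceil e^{\varepsilon/(p+1)}\rceil$ points of Γ so that every point of Γ is within distance $\lesssim1/n$ of one of them. Replace the input by the index of the nearest chosen point, and apply $n$-ary randomized response [17]. Encode the result as a uniform point in one of $n$ disjoint squares, and remap each square to its chosen point. This mechanism is private, and it changes the index with probability at most $ne^{-\varepsilon}$. Its loss is $\lesssim n^{-p}+ne^{-\varepsilon}$.

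For the lower bound, let $Q$ be a subarc of diameter at most D, and let ν be μ conditioned on $Q$. Combine (8), (7) and (9) with $\gamma=p$. ∎

On a street grid, the optimal distance losses of the three classes of [1] thus have the exact orders $e^{-\varepsilon/3}$, $e^{-2\varepsilon/5}$ and $e^{-\varepsilon/2}$.

### 7.2 Binary Loss

The other loss evaluated in [1] is the probability that the error exceeds a radius α. Fix $\delta>0$. For each class of private mechanisms, consider the infimum of the radii α for which some mechanism of the class and some remapping achieve $P(T>\alpha)\le\delta$. Denote these infima by $\alpha^{\rm circ}$, $\alpha^{\rm sym}$ and $\alpha^{\rm all}$.

**Theorem 18 (Accuracy radius).** *Let μ be a road prior whose network is not contained in a line. There is $\delta_0>0$, depending on μ and D, such that for every $\delta\in(0,\delta_0)$,*
$$\alpha^{\rm circ}\asymp e^{-\varepsilon/2},\qquad\alpha^{\rm sym}\asymp\alpha^{\rm all}\asymp e^{-\varepsilon},$$
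*with constants that may also depend on δ.*

*Proof.* The radius 1 is always achievable, so for the upper bounds we may assume that ε is large. By Lemma 4, a disc core of radius $s=C_1e^{-\varepsilon/2}$ is missed with probability at most δ when $C_1$ is large. Hence $\alpha^{\rm circ}\le2s$.

By Lemma 6, needle noise satisfies
$$P(T>\alpha)\le C_2\Big(\frac{e^{-\varepsilon}}{\lambda w}+\lambda+\frac w\alpha\Big)$$
for some $C_2\ge1$. Take $\lambda=\delta/(3C_2)$, $w=e^{-\varepsilon}/\lambda^2$ and $\alpha=w/\lambda$. The right side then equals δ, so $\alpha^{\rm all}\le\alpha^{\rm sym}\lesssim e^{-\varepsilon}$.

For the circular lower bound, take $s=\frac D4e^{-\varepsilon/2}$. Inequality (5) gives $P(|Z|\ge s)\ge1/2$, and (4) gives $P(T\ge bs)\ge b/2$. Thus $\alpha^{\rm circ}\ge bs$ whenever $\delta<b/2$.

For an arbitrary mechanism, fix a subarc $Q$ of diameter at most D and a point $x_0\in Q$. By privacy and Lemma 2,
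$$P(x\in Q,\ T\le\alpha)\le e^\varepsilon\,\mathbb E\,\mu\big(\{x:|x-M(\mathcal K(x_0))|\le\alpha\}\big)\lesssim e^\varepsilon\alpha .$$
If $P(T>\alpha)\le\delta$, the left side is at least $\mu(Q)-\delta$. Hence $\alpha^{\rm all}\gtrsim e^{-\varepsilon}$ whenever $\delta<\mu(Q)/2$. ∎

For this metric, restricting to symmetric mechanisms costs only a constant factor in the radius. Restricting further to circular noise asymptotically doubles the value of ε needed to reach a given radius.

## 8 Conclusion

The sufficiency of circular noise proved in [1] depends on measuring the loss at the reported point. On a road network that is not contained in a line, no remapping improves the order of the best circular loss. Needle noise gives the same privacy guarantee on the whole plane and, as ε grows, an exponentially smaller remapped distance loss. Our lower bounds show that its exponent 2/5 cannot be improved, in the worst case over networks, by any mechanism chosen without the map.

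Three questions remain open. The first is whether the factor $\varepsilon^{2/5}$ is necessary on a ring road. The second is the optimal rate for networks with tangential merges. The third is how large ε must be before non-circular noise gives a useful gain on real maps.
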